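# Local optimality of a bang–singular extremal in the minimum time problem is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known sufficient conditions for a bang–singular extremal are strict forms of necessary inequalities. We prove that no effective criterion can close the remaining gap, even when the generalized Legendre condition loses strictness at one instant only. In a fixed, large dimension we construct a family of polynomial single-input systems sharing a normal bang–singular extremal. Its bang arc and junction are regular, its second variation is positive definite, and the Legendre inequality is strict except at the final time. The extremal is a strict strong local minimizer if a given Turing machine halts on finitely many inputs, and is not even a weak local minimizer otherwise. The same alternative occurs in the calculus of variations, for polynomial Lagrangians which are strictly convex in the velocity except at one instant. With real parameters, the set on which the extremal is optimal can be any $F_\sigma$ subset of an interval.

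**Keywords:** minimum time, bang–singular arc, necessary and sufficient conditions, generalized Legendre condition, undecidability.

## 1. Introduction

This paper asks whether the theory of optimality conditions for bang–singular extremals can be completed. We consider the problem of minimizing $T$ subject to

$$\dot\xi(t)=f_0(\xi(t))+u(t)f_1(\xi(t)),\qquad |u(t)|\le 1,\tag{1}$$

$$\xi(0)=\hat x_0,\qquad \xi(T)=\hat x_f,\tag{2}$$

where $f_0,f_1$ are polynomial vector fields on a Euclidean space. The reference triplet $(\hat T,\hat\xi,\hat u)$ has the control

$$\hat u=1\ \text{ on }[0,\hat\tau),\qquad \hat u=0\ \text{ on }(\hat\tau,\hat T].\tag{3}$$

**Definition 1.** *We call $\hat\xi$ a* strict strong local minimizer *if $T>\hat T$ for every other solution of (1)–(2) whose graph lies in a suitable neighborhood of the graph of $\hat\xi$. We say that $\hat\xi$ is* not a weak local minimizer *if (1)–(2) has solutions $(T_i,\xi_i,u_i)$ with $T_i<\hat T$, $T_i\to\hat T$ and $\|u_i-\hat u\|_{L^\infty(0,T_i)}\to0$.*

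Poggiolini and Stefani (2008) proved strict strong local optimality for systems with a feedback singular control. They assume strict forms of the inequalities on the bang arc and at the junction, the strengthened generalized Legendre condition (SGLC), and a coercive second variation. Conditions of this type have been obtained in other settings by Poggiolini and Stefani (2011), Aronna et al. (2012) and Agrachev et al. (2025).

When an inequality degenerates, one looks for further tests. These include high order necessary conditions, as in Krener (1977), and Jacobi theory for a Legendre coefficient with an isolated zero, as in Morse and Leighton (1936) and Agrachev and Beschastnyi (2020). Finite dimensional optimization suggests that such tests might eventually settle every polynomial problem. Indeed, local minimality of a polynomial is decidable by Tarski (1951), although it is NP-hard, see Ahmadi and Zhang (2022).

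We show that this expectation fails as soon as SGLC is lost at a single instant. For a family of such problems, the set of locally optimal instances is $\Sigma^0_2$-complete, hence strictly harder than the halting problem. Consequently every effective list of sufficient conditions is incomplete, and so is every effective list of necessary conditions. The dimension and the degree of the family are fixed, but they are large and we do not estimate them. The systems are not generic, and we do not require a feedback singular control.

The closest earlier results known to us concern other properties. Arnold (1970) showed that Lyapunov stability has no algebraic criterion. Korda (2026) and Shevchenko et al. (2026) proved undecidability results for the stability of polynomial vector fields. Bondar and Pechen (2020) treated quantum control with finitely many available operations. We know of no such result for the local optimality of a given extremal of an ordinary differential system.

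Two ingredients of the proof have classical origins. The use of trigonometric functions and differential equations to express integrality appears in Richardson (1968) and Denef and Lipshitz (1989). The use of separate high frequencies to imitate additional inputs is familiar from motion planning, see Liu (1997). Here these devices have to work inside the cost, without additional constraints, and without affecting the second variation.

The paper is organized as follows. Section 2 states the results. Section 3 associates a variational problem with an exponential Diophantine equation. Section 4 realizes this problem with one bounded control and studies the reference extremal. Section 5 proves the main theorem, and Section 6 treats real parameters and the calculus of variations.

## 2. Statement of the results

### 2.1. Notation

We write $F_1$, $F_{001}$, $F_{101}$ for the Hamiltonian lifts of $f_1$, $[f_0,[f_0,f_1]]$, $[f_1,[f_0,f_1]]$. We set $\mathbb N=\{0,1,\dots\}$. For $e\in\mathbb N$, the set $\mathcal W_e\subset\mathbb N$ consists of the inputs on which the $e$-th Turing machine halts.

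We use two results from computability theory.

**(C1)** The set $\mathrm{Fin}=\{e:\mathcal W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete. In particular, neither $\mathrm{Fin}$ nor its complement is recursively enumerable, and $\mathrm{Fin}$ is undecidable even with an oracle for the halting problem. See Soare (1987), Chapter IV.

**(C2)** There are $k\ge1$ and a polynomial $Q_0$ with integer coefficients such that, for all $e,c_1\in\mathbb N$, the equation

$$Q_0(e,c_1,\dots,c_k,2^{c_1},\dots,2^{c_k})=0$$

has exactly one solution $(c_2,\dots,c_k)\in\mathbb N^{k-1}$ if $c_1\in\mathcal W_e$, and none otherwise. This is Matiyasevich's theorem on single-fold unary exponential representations, applied to the set $\{(e,c_1):c_1\in\mathcal W_e\}$. See Jones and Matiyasevich (1984) and Matiyasevich (1993).

### 2.2. Regularity conditions

**Definition 2.** *A triplet with control (3) is* almost regular *if the following properties hold for some even integer $K\ge2$.*

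1. *It satisfies the Pontryagin Maximum Principle in normal form, and its adjoint covector $\hat\lambda$ is unique up to a positive factor.*
2. *$F_1(\hat\lambda(t))>0$ for $t\in[0,\hat\tau)$.*
3. *$F_{101}(\hat\lambda(t))=2(\hat T-t)^K$ for $t\in[\hat\tau,\hat T]$.*
4. *$(F_{001}+F_{101})(\hat\lambda(\hat\tau))>0$.*
5. *The second variation of the singular arc with fixed end-points is*
$$J''[\delta u]^2=\int_{\hat\tau}^{\hat T}(\hat T-t)^K\,w(t)^2\,dt,\qquad w(t)=\int_{\hat\tau}^t\delta u .$$

Properties 1, 2 and 4 give Assumptions 1, 2 and 4 of Poggiolini and Stefani (2008). Property 3 gives SGLC at every time of the singular arc except $\hat T$. By property 5, the second variation extends to a positive definite form in $w\in L^2$, which is coercive on each $[\hat\tau,T']$ with $T'<\hat T$.

### 2.3. Main result

**Theorem 1 (Main Theorem).** *There are an integer $n$, vector fields $f_0^e,f_1^e$ on $\mathbb R^{n+1}$ and a triplet $(\hat T,\hat\xi,\hat u)$ with the following properties. The fields are polynomials in the state and in $e$, with rational coefficients. The triplet does not depend on $e$, has rational end-points, and is almost regular for every $e\in\mathbb N$. Moreover:*

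1. *if $\mathcal W_e$ is finite, then $\hat\xi$ is a strict strong local minimizer;*
2. *if $\mathcal W_e$ is infinite, then $\hat\xi$ is not a weak local minimizer.*

*Claim 1 remains true if the final point is allowed to vary in a hyperplane containing the integral curve of $f_1^e$ through $\hat x_f$.*

By a *test* we mean an algorithm which receives the data of a problem and may or may not stop. A test may, for example, run through an infinite computable list of conditions. A *sufficient test* stops only on weak local minimizers. A *refutation test* stops only on extremals which are not strict strong local minimizers.

**Corollary 1.** *For the family in Theorem 1:*

1. *local optimality, weak or strong, is undecidable, even with an oracle for the halting problem;*
2. *every sufficient test misses infinitely many strict strong local minimizers;*
3. *every refutation test misses infinitely many extremals which are not weak local minimizers.*

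*Proof.* The set of optimal instances is $\mathrm{Fin}$. The set of $e$ on which a test stops is recursively enumerable, and remains so after adding finitely many elements. All three claims now follow from (C1). ∎

The obstruction persists if exact operations on real numbers are allowed.

**Theorem 2.** *There is a family of systems (1), polynomial in the state and in two real parameters $(\theta,\eta)$, with a common almost regular triplet and the following property. For every $F_\sigma$ set $Z\subset[0,1]$ there is $\theta$ such that $\hat\xi$ is a strict strong local minimizer for $\eta\in Z$, and is not a weak local minimizer for $\eta\in[0,1]\setminus Z$.*

For instance, the extremal can be optimal exactly at the rational values of $\eta\in[0,1]$. Hence no semialgebraic or subanalytic condition on the coefficients characterizes local optimality in this family.

**Theorem 3.** *There are an integer $m$ and a polynomial $L_e(r,q,\dot q)$ in $(e,r,q,\dot q)\in\mathbb R^2\times\mathbb R^{2m}$, with rational coefficients, such that the following holds for every $e\in\mathbb N$. The Lagrangian has degree two in $\dot q$ and is strictly convex in $\dot q$ for $r<0$. The curve $q\equiv0$ is an extremal, with positive definite second variation, of*

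$$\int_{-1}^0L_e(r,q,\dot q)\,dr,\qquad q(-1)=q(0)=0.$$

*If $\mathcal W_e$ is finite, it is a strict $C^0$-local minimizer among absolutely continuous curves. Otherwise it is not a $C^1$-local minimizer.*

## 3. An auxiliary variational problem

Fix integers $k\ge1$, $l\ge0$, $D\ge1$, and a real polynomial $Q(c,b,\sigma)$ of degree at most $D$ on $\mathbb R^k\times\mathbb R^k\times\mathbb R^l$. A *node* is a point $(c,b,\sigma)$ with $c\in\mathbb N^k$ and $b_j=2^{c_j}$ for all $j$. We consider two mutually exclusive hypotheses.

**(Z)** The nodes at which $Q$ vanishes form an unbounded set.

**(NZ)** On the nodes outside some bounded set, $|Q|$ has a positive lower bound.

All dimensions and exponents chosen below depend only on $k,l,D$. Constants in the estimates may depend on $Q$.

### 3.1. The Lagrangian $\mathcal L$

The independent variable is $s\ge1$, and a prime denotes $d/ds$. The unknown is $x=(\rho,v,\zeta,z,g,h)$, regarded as a point of some $\mathbb R^m$, where

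$$\rho\in\mathbb R,\qquad v=(a,d,b,\sigma)\in\mathbb R\times\mathbb R^k\times\mathbb R^k\times\mathbb R^l,\qquad \zeta\in\mathbb C,\qquad z,g,h\in\mathbb C^{k+1}.$$

The components of $z,g,h$ are numbered from $0$ to $k$. We use the abbreviations

$$c_j=d_j^2\quad(1\le j\le k),\qquad c=(c_1,\dots,c_k),\qquad c_0=1,\qquad b_0=2 .$$

Define

$$\begin{aligned}E={}&|v'|^2+Q(c,b,\sigma)^2+|\zeta'-i\zeta|^2+(|\zeta|^2-1)^2+\sum_{j=0}^k\big|z_j'-c_j(i+a^2\operatorname{Im}\zeta)z_j\big|^2\\&+\sum_{j=0}^k\Big(\big|z_j-1-(\zeta-1)g_j\big|^2+\big||z_j|^2-b_j-(\zeta+1)h_j\big|^2\Big),\end{aligned}$$

and, with $N=4D+4$,

$$P=s^NE+s^{-1}\big(|g|^2+|h|^2+(|v|^4-s)^2\big),\tag{4}$$

$$\mathcal L(s,x,x')=2000\,\rho'^2+\rho^2\big((\rho-3)^2-1+P\big).\tag{5}$$

The variable $\rho$ acts as a switch. Keeping it near $3$ lowers the cost, but also activates the penalty $P$. We shall see that, for large $s$, this penalty can stay bounded on a long interval only near a node where $Q$ is small.

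Since $P\ge0$, we have

$$\mathcal L\ge-16,\qquad \mathcal L\ge0\ \text{ if }\rho\le2,\qquad \mathcal L\ge2000\,\rho'^2+P-16\ \text{ if }\rho\ge1.\tag{6}$$

### 3.2. A lower bound

**Lemma 3.1.** *Assume (NZ). For every $C>0$ there is $S_0$ such that $\int_JP\,ds>C$ for every interval $J\subset[S_0,\infty)$ with $13\le|J|\le26$ and every absolutely continuous $x:J\to\mathbb R^m$.*

*Proof.* Suppose not. Then there is a sequence of intervals $J$, with left end-points $S\to\infty$, and of curves with $\int_JP\le C$. All estimates below are uniform along this sequence. Put

$$\varepsilon=S^{-N/2},\qquad \delta=(S\varepsilon)^{1/2}=S^{-D-1/2}.$$

We have $\int_JE=O(\varepsilon^2)$. Hence each expression which is squared in $E$ has $L^1(J)$ norm $O(\varepsilon)$.

*The slow variables.* Choose a point of $J$ where $P=O(1)$, and denote the values at this point by a bar. Then

$$|\bar v|^4=S+O(S^{1/2}),\qquad Q(\bar c,\bar b,\bar\sigma)=O(\varepsilon),\qquad |\bar\zeta|=1+O(\varepsilon).$$

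Integrating $v'$ and $(e^{-is}\zeta)'$, we find $s_0\in[S,S+2\pi)$ such that, on $J$,

$$v(s)=\bar v+O(\varepsilon),\qquad \zeta(s)=e^{i(s-s_0)}+O(\varepsilon).\tag{7}$$

In particular $c_j$ and $c_ja^2$ are $O(S)$, and they vary by $O(S\varepsilon)$ on $J$.

*Three test times.* Since $4\pi<13$, for large $S$ the intervals $[s_0+p\pi,s_0+p\pi+\varepsilon]$, $p=0,1,2$, lie in $J$. Each contains a point $\tau_p$ where $P=O(1/\varepsilon)$. At this point

$$E=O(\varepsilon),\qquad |g|+|h|=O\big((S/\varepsilon)^{1/2}\big),\qquad \zeta=(-1)^p+O(\varepsilon).$$

The last sum in $E$ therefore gives

$$z_j(\tau_0)=1+O(\delta),\qquad |z_j(\tau_1)|^2=\bar b_j+O(\delta),\qquad z_j(\tau_2)=1+O(\delta).\tag{8}$$

*Integration of the equation for $z_j$.* Let $\Lambda_j(s)=\int_{\tau_0}^sc_j(i+a^2\operatorname{Im}\zeta)$. By (7),

$$\Lambda_j(s)=\bar c_j\Big(i(s-s_0)+\bar a^2\big(1-\cos(s-s_0)\big)\Big)+O(\delta^2).$$

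As $\bar c_j\ge0$, the function $e^{-\Lambda_j}$ is uniformly bounded. Variation of constants yields

$$z_j(s)e^{-\Lambda_j(s)}=z_j(\tau_0)+O(\varepsilon)=1+O(\delta).$$

Evaluating this at $\tau_2$ and at $\tau_1$, and comparing with (8), we obtain

$$e^{2\pi i\bar c_j}=1+O(\delta),\qquad \bar b_j=e^{4\bar a^2\bar c_j}\big(1+O(\delta)\big).\tag{9}$$

*Rounding.* The first relation in (9) gives $\bar c_j=n_j+O(\delta)$ with $n_j\in\mathbb N$. The second, for $j=0$, gives $4\bar a^2=\log2+O(\delta)$. Since $\bar c_j=O(S^{1/2})$ and $\bar b_j=O(S^{1/4})$, it then gives $2^{n_j}=\bar b_j+O(S\delta)$.

Thus the node $\nu=\big((n_j)_{j\ge1},(2^{n_j})_{j\ge1},\bar\sigma\big)$ is at distance $O(S\delta)$ from $(\bar c,\bar b,\bar\sigma)$. Both points have norm $O(S)$, so

$$Q(\nu)=O(\varepsilon+S^D\delta)\to0 .$$

Finally $|\nu|\to\infty$, because $\bar a$ is bounded and $|\bar v|\to\infty$. This contradicts (NZ). ∎

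**Lemma 3.2.** *Assume (NZ) and let $\kappa\ge2$. There is $S_0\ge100$ such that*

$$\int_{S_0}^\infty\omega(s)\,\mathcal L(s,x,x')\,ds\ge0$$

*whenever $x$ is locally absolutely continuous, $\rho(S_0)\le1$, and $\omega$ is measurable with $3/4\le s^\kappa\omega(s)\le5/4$.*

*Proof.* Choose $S_0$ so large that Lemma 3.1 holds with $C=832$, and that $\sup_J\omega\le2\inf_J\omega$ on every interval $J\subset[S_0,\infty)$ of length at most $26$. By (6), the negative part of $\omega\mathcal L$ is integrable, and it suffices to consider one component $I$ of $\{\rho>1\}$.

If $|I|\ge13$, divide $I$ into at most countably many intervals $J$ with $13\le|J|\le26$. On each of them,

$$\int_J\omega\mathcal L\ge\inf_J\omega\,\Big(\int_JP-2\cdot16\cdot26\Big)>0 .$$

If $|I|<13$, then $\rho=1$ at both ends of $I$. When $\rho\le2$ on $I$, the integrand is non-negative. Otherwise $\int_I|\rho'|\ge2$, so $\int_I\rho'^2\ge4/13$ and

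$$\int_I\omega\mathcal L\ge\inf_I\omega\,\Big(\frac{8000}{13}-2\cdot16\cdot13\Big)>0 .\qquad∎$$

### 3.3. Curves with negative cost

Fix $\ell>0$ and $\rho_0\in C_c^\infty(0,\ell)$ such that the function

$$\mathcal L_0=2000\,\rho_0'^2+\rho_0^2\big((\rho_0-3)^2-1\big)\qquad\text{satisfies}\qquad\int_0^\ell\mathcal L_0<0.\tag{10}$$

It is enough to keep $\rho_0=3$ on a long interval between two fixed transitions. Fix also $\chi_1,\chi_2\in C_c^\infty(0,\ell)$ with $\chi_1=1$ near $\operatorname{supp}\rho_0$ and $\chi_2=1$ on $\operatorname{supp}\chi_1$.

**Lemma 3.3.** *Assume (Z). For a sequence of numbers $S\to\infty$ there are smooth curves $x^S$, supported in $S+\operatorname{supp}\chi_1$, such that $\|x^S\|_{C^p}=O(S)$ for every fixed $p$ and, uniformly on $[S,S+\ell]$,*

$$\mathcal L\big(s,x^S,(x^S)'\big)=\mathcal L_0(s-S)+o(1).$$

*Proof.* Let $(c,b,\sigma)$ run through a sequence of nodes which are zeros of $Q$ and tend to infinity. Define the constant $v$ by $a=\frac12\sqrt{\log2}$ and $d_j=\sqrt{c_j}$, and put $S=|v|^4$. Set

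$$\zeta=e^{is},\qquad z_j=\exp\big(c_j(is+a^2(1-\cos s))\big),\qquad g_j=\frac{z_j-1}{\zeta-1},\qquad h_j=\frac{|z_j|^2-b_j}{\zeta+1}.$$

The denominators have simple zeros. The numerators vanish there, because $c_j$ is an integer and $b_j=2^{c_j}$. Hence all these functions are smooth and $2\pi$-periodic, and $E=0$.

The $C^p$ norm of each quotient is bounded by a constant times the $C^{p+1}$ norm of its numerator. For large $S$ we have $b_j\le S^{1/4}$, and $c_j=\log_2b_j$. So the $C^p$ norms of $z,g,h$ are $O\big(S^{1/4}(\log S)^{p+1}\big)$. By (4), $P\to0$ uniformly on $[S,S+\ell]$.

Now take $\rho(s)=\rho_0(s-S)$ and multiply all the other components by $\chi_1(s-S)$. This does not change $P$ where $\rho\ne0$, and the claim follows from (5). ∎

## 4. Reduction to a single control

From now on $r\in[-1,0)$ and $s=-1/r$, so that $d/ds=r^2\,d/dr$. For a scalar function $\varphi(r)$ we write $j\varphi=(\varphi,d\varphi/dr,\dots,d^{n-1}\varphi/dr^{n-1})$, where $n=8m+1$.

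### 4.1. One function carrying $m$ signals

**Lemma 4.1.** *There are $\mathbb R^m$-valued maps $X(r,y)$ and $X^1(r,y)$, depending only on $k,l,D$, whose components are quadratic forms in $y\in\mathbb R^n$ with coefficients in $\mathbb Q[r,r^{-1}]$, and which have the following properties. Put*

$$G(r,y)=\mathcal L\big(-1/r,X(r,y),X^1(r,y)\big).$$

1. *If $\varphi\in C^{n-1}$, then $x=X(r,j\varphi)$ is of class $C^1$ and $x'=X^1(r,j\varphi)$.*
2. *Assume (Z). For the numbers $S$ of Lemma 3.3 there are smooth functions $\varphi^S$, supported in $\{S<s<S+\ell\}$, whose $r$-derivatives of orders $0,\dots,n$ are $O(1/S)$, and such that, uniformly for $S\le s\le S+\ell$,*
$$G(r,j\varphi^S)=\mathcal L_0(s-S)+o(1).$$

*Proof.* Let $D_1$ be a bound, depending only on $D$, for the degree of $\mathcal L$ as a polynomial in $(s,s^{-1},x,x')$. Fix an even integer $B>D_1+2$ and put

$$A=n(B+2)+2,\qquad \partial=s^{-B}\frac d{ds}=r^{B+2}\frac d{dr},\qquad \Phi=\frac{s^{B+1}}{B+1}.$$

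Thus $\partial\Phi=1$. By Hermite interpolation there are polynomials $\pi_1,\dots,\pi_{2m}$ of degree less than $8m$, with coefficients in $\mathbb Q(i)$, such that

$$\pi_j(ip)=\delta_{jp},\qquad \pi_j'(ip)=0\qquad(p\in\mathbb Z,\ 0<|p|\le2m).\tag{11}$$

For a real function $\varphi$ let $Y=s^A\varphi$, and define

$$X_j(r,j\varphi)=|\pi_j(\partial)Y|^2-|\pi_{j+m}(\partial)Y|^2,\qquad 1\le j\le m.$$

This involves derivatives of $\varphi$ up to order $n-2$. Let $X^1$ be its total derivative with respect to $s$. Claim 1 follows.

To prove claim 2, set

$$\alpha_j=\tfrac12\big(x_j^S+\chi_2(s-S)\big),\qquad \alpha_{j+m}=\tfrac12\big(x_j^S-\chi_2(s-S)\big),$$

so that $\alpha_j^2-\alpha_{j+m}^2=x_j^S$. Take

$$Y=\sum_{p=1}^{2m}2\alpha_p\cos(p\Phi),\qquad \varphi^S=s^{-A}Y.$$

Each $r$-derivative contributes a factor $O(S^{B+2})$. Hence the derivatives of $\varphi^S$ up to order $n$ are $O(S^{1-A+n(B+2)})=O(1/S)$.

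For any smooth $\alpha$ we have $\pi_j(\partial)(e^{ip\Phi}\alpha)=e^{ip\Phi}\pi_j(ip+\partial)\alpha$. By (11), the operator $\pi_j(ip+\partial)-\delta_{jp}$ is a polynomial in $\partial$ divisible by $\partial^2$. It therefore sends $\alpha_{|p|}$ to a function whose $C^1$ norm, in the variable $s$, is $O(S^{1-2B})$. Since $\Phi'=O(S^B)$, it follows that

$$\big\|e^{-ij\Phi}\pi_j(\partial)Y-\alpha_j\big\|_{C^1}=O(S^{1-B}),$$

and hence

$$\big\|X(r,j\varphi^S)-x^S\big\|_{C^1}=O(S^{2-B}).$$

In the region concerned, the gradient of $\mathcal L$ with respect to $(x,x')$ is $O(S^{D_1})$. Claim 2 follows from Lemma 3.3 and the choice of $B$. ∎

### 4.2. The control system

The state is $(r,y)\in\mathbb R^{n+1}$, with $y=(y_0,\dots,y_{n-1})$, and we write $w=y_{n-1}$. By (5), every monomial of $G$ has degree at least four in $y$. Choose an even $K\ge2$, depending only on $k,l,D$, such that $r^KG$ is a polynomial. Define

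$$\beta=1+2r-2w,\qquad L(r,y)=r^K\big(w^2+\beta^4G(r,y)\big),\tag{12}$$

$$f_0=(1-L)\Big(\frac\partial{\partial r}+\sum_{i=0}^{n-2}y_{i+1}\frac\partial{\partial y_i}\Big),\qquad f_1=(1-L)\frac\partial{\partial w}.\tag{13}$$

These fields are polynomials, with rational coefficients, in the state and in the coefficients of $Q$.

In the region $L<1$ the coordinate $r$ increases along every trajectory. Trajectories in this region from $r=-1$ to $r=0$ are exactly the curves $y=j\varphi(r)$ with $|d^n\varphi/dr^n|\le1$ almost everywhere. The control is $d^n\varphi/dr^n$, and the duration is

$$T=\int_{-1}^0\frac{dr}{1-L(r,j\varphi(r))}.\tag{14}$$

The reference trajectory is given by

$$\hat w(r)=\min\{r+\tfrac12,0\},\qquad \hat\varphi=\hat w^{\,n}/n!,\qquad \hat y=j\hat\varphi .$$

Its control has the form (3), with the junction at $r=-1/2$. We have $\beta=0$ on the bang arc and $y=0$ on the singular arc. Thus $r^K\beta^4G$ vanishes to fourth order along the whole trajectory, and

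$$\hat L(r):=L(r,\hat y(r))=r^K\hat w^2\in[0,1/4].$$

In particular the reference triplet does not depend on the coefficients of $Q$, and its end-points are rational.

### 4.3. The reference extremal and its second variation

**Lemma 4.2.** *The reference triplet is almost regular.*

*Proof.* Let $p_i$ be the component of a solution of the adjoint equation along $dy_i$, put $p_{-1}=0$, and let $H$ be the value of the reference Hamiltonian. Then

$$\frac{dp_i}{dr}=-p_{i-1}+\frac{H}{(1-\hat L)^2}\,\frac{\partial L}{\partial y_i},\qquad F_1=(1-\hat L)\,p_{n-1}.\tag{15}$$

On the singular arc $dL=0$. The maximum condition forces $p_{n-1}=0$ there, and (15) then forces all the $p_i$ to vanish. So an adjoint covector must be a positive multiple of $dr$ on this arc.

Let $\hat\lambda$ be the solution which equals $dr$ on the singular arc. There $F_1=0$ and $H=1$, and hence $H=1$ on the bang arc too. On the bang arc, $\partial L/\partial y_i=0$ for $i<n-1$ and $\partial L/\partial w=2r^K\hat w$. Therefore $p_i=0$ for $i<n-1$, and

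$$p_{n-1}(r)=\int_r^{-1/2}\frac{2\tau^K|\hat w(\tau)|}{(1-\hat L(\tau))^2}\,d\tau>0\qquad(r<-\tfrac12).$$

This proves properties 1 and 2. The same formula shows that the left second derivative of $F_1\circ\hat\lambda$ at $\hat\tau$ is $2^{1-K}$. This derivative equals $(F_{001}+F_{101})(\hat\lambda(\hat\tau))$, which gives property 4.

On the singular arc $r=t-\hat T$. From $f_0r=1-L$ and $f_1r=0$ we get, along this arc,

$$F_{101}=[f_1,[f_0,f_1]]\,r=f_1f_1L=2r^K .$$

This is property 3. Finally, the integrand of (14) is $1+r^Kw^2+O(|y|^4)$ near the singular arc, while the dynamics and the end-point conditions are linear in $\varphi$. This gives property 5. ∎

## 5. Proof of the Main Theorem

**Proposition 5.1.** *Consider the system (13).*

1. *Assume (NZ). There is a neighborhood of the range of $\hat\xi$ in which every trajectory from $\hat x_0$ to the hyperplane $\{r=0\}$ satisfies*
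$$T-\hat T\ge\frac12\int_{-1}^0r^K(w-\hat w)^2\,dr.\tag{16}$$
*In particular $\hat\xi$ is a strict strong local minimizer.*
2. *Assume (Z). Then $\hat\xi$ is not a weak local minimizer.*

*Proof.* 1. Take $S_0$ from Lemma 3.2 with $\kappa=K+2$. We work in a tube $|y-\hat y(r)|<\varepsilon$, where $\varepsilon\le1/100$ is so small that $|L|<1/2$. We shall decrease $\varepsilon$ twice more.

On $[-1,-1/2]$ put $\Delta=\hat w-w$. Since $\Delta(-1)=0$ and $u\le1$, we have $\Delta\ge0$. Moreover $\hat w\le0$, so

$$w^2-\hat w^2\ge\Delta^2,\qquad \beta=2\Delta .$$

The function $G$ is bounded on this part of the tube. For small $\varepsilon$, (12) therefore gives $L-\hat L\ge\frac12r^K\Delta^2$. As $\hat L\ge0$, we obtain

$$\frac1{1-L}-\frac1{1-\hat L}\ge L-\hat L\ge\frac12r^K(w-\hat w)^2.\tag{17}$$

On $[-1/2,0]$ we have $\hat L=0$ and $(1-L)^{-1}-1\ge L$. Put $x=X(r,y(r))$. By claim 1 of Lemma 4.1,

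$$\int_{-1/2}^0L\,dr=\int_{-1/2}^0r^Kw^2\,dr+\int_2^\infty s^{-K-2}\beta^4\,\mathcal L(s,x,x')\,ds.\tag{18}$$

The component $\rho$ of $x$ is a quadratic form in $y$, with bounded coefficients for $2\le s\le S_0$. For small $\varepsilon$ we thus have $\rho\le1$ on this interval, and so $\mathcal L\ge0$ there by (6). For $s\ge S_0$ we have $|\beta-1|\le1/25$, so Lemma 3.2 applies with $\omega=s^{-K-2}\beta^4$. The last integral in (18) is therefore non-negative.

Together with (14) and (17), this proves (16). If $T\le\hat T$, then $w=\hat w$, and the initial condition gives $y=\hat y$.

2. Take $\varphi=\hat\varphi+\varphi^S$, with $\varphi^S$ from Lemma 4.1. For large $S$ the perturbation is supported inside the singular arc, where it produces a control of size $O(1/S)$. The trajectory is thus admissible and has the same end-points as $\hat\xi$.

For $S\le s\le S+\ell$ we have $w=O(1/S)$ and $\beta=1+O(1/S)$. Hence, uniformly on this interval,

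$$\frac1{1-L}-1=S^{-K}\big(\mathcal L_0(s-S)+o(1)\big).$$

Since $dr=s^{-2}ds$, (14) gives

$$T-\hat T=S^{-K-2}\Big(\int_0^\ell\mathcal L_0+o(1)\Big).\tag{19}$$

By (10), this is negative for large $S$. The controls agree with $\hat u$ up to time $\hat\tau$ and tend uniformly to zero afterwards. ∎

*Proof of Theorem 1.* Take $l=0$ and $Q=Q_0(e,\cdot,\cdot)$, with $Q_0$ as in (C2). The numbers $k$ and $D$ can be chosen independently of $e$, so (13) is a family of the required form. Its reference triplet is almost regular by Lemma 4.2.

The nodes at which $Q$ vanishes are in one-to-one correspondence with $\mathcal W_e$. If $\mathcal W_e$ is infinite, they form an unbounded set, and (Z) holds. If $\mathcal W_e$ is finite, then (NZ) holds, because $Q$ takes integer values at the nodes. Proposition 5.1 gives both claims. The last assertion follows because $f_1$ is tangent to $\{r=0\}$. ∎

**Remark 1.** In this family the answer is determined by a jet of fixed finite order along $\hat\xi$, although it cannot be computed from that jet. More precisely, both conclusions of Proposition 5.1 on local optimality persist if a smooth function $O(|y-\hat y(r)|^{K+4})$ is added to $L$.

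Indeed, put $M=\|w-\hat w\|_\infty$. Since $w-\hat w$ is $2$-Lipschitz, the right side of (16) is at least a positive multiple of $M^{K+3}$. The added term changes $T$ by $O(M^{K+4})$. In (19) it contributes only $O(S^{-K-4})$.

## 6. Two further examples

### 6.1. Real parameters

*Proof of Theorem 2.* Take $k=4$ and $l=2$. Write $c=(p,q,\mu,j)$, so that $b_4^3=8^j$ at a node, and let

$$Q=\big(j-(p+q)^2-p\big)^2+\Big((b_4^3\theta-\mu)^2+\sigma_1^2-\tfrac1{100}\Big)^2+\big((q\eta-p)^2+\sigma_2^2-1\big)^2 .$$

We use the corresponding family (13). We call $(p+q)^2+p$ the *code* of $(p,q)\in\mathbb N^2$. Different pairs have different codes.

Given a set $\mathcal A\subset\mathbb N^2$, let $\theta=\sum_{j\ge0}\theta_j8^{-j-1}$, where $\theta_j=0$ if $j$ is the code of a pair in $\mathcal A$, and $\theta_j=4$ otherwise. The distance from $8^j\theta$ to $\mathbb N$ is at most $1/14$ in the first case and at least $3/7$ in the second. This has two consequences.

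- If infinitely many pairs in $\mathcal A$ satisfy $|q\eta-p|\le1$, then (Z) holds.
- If only finitely many pairs in $\mathcal A$ satisfy $|q\eta-p|\le2$, then (NZ) holds. Indeed, at a node with $Q<10^{-4}$, the pair $(p,q)$ is one of these and $j$ is its code. This bounds all the coordinates of the node.

Write $Z\cup\{2\}$ as an increasing union of closed sets $Z_i$, $i\ge1$, each containing $2$. Define

$$\mathcal A_i=\big\{(p,q):\ q\ge1,\ \ i+2\le q\operatorname{dist}(p/q,Z_i)\le i+6\big\},\qquad \mathcal A=\bigcup_{i\ge1}\mathcal A_i .$$

For $\eta\in[0,1]$ let $\delta_i=\operatorname{dist}(\eta,Z_i)\le2$.

Suppose $\eta\notin Z$. Then every $\delta_i$ is positive. Choose $q$ with $q\delta_i\in[i+3,i+5]$, and let $p=\lfloor q\eta\rfloor$. Then $(p,q)\in\mathcal A_i$, $|q\eta-p|\le1$ and $q\ge i/2$. Hence (Z) holds.

Suppose $\eta\in Z$. A pair in $\mathcal A_i$ with $|q\eta-p|\le2$ satisfies $i\le q\delta_i\le i+8$. There are finitely many such pairs for each $i$, and none for large $i$, since then $\delta_i=0$. Hence (NZ) holds.

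Lemma 4.2 and Proposition 5.1 complete the proof. ∎

### 6.2. The calculus of variations

*Proof of Theorem 3.* Take $Q=Q_0(e,\cdot,\cdot)$ again, and substitute $x=r^{-4}q$ in (5). For a sufficiently large even $K$,

$$L_e(r,q,\dot q)=r^K\Big(|\dot q|^2+\mathcal L\big(-1/r,\ r^{-4}q,\ r^{-2}\dot q-4r^{-3}q\big)\Big)$$

is a polynomial. Since $\mathcal L$ is convex and of degree two in $x'$, the Hessian of $L_e$ in $\dot q$ is at least $2r^K$ times the identity for $r<0$.

At $x=x'=0$, the function $\mathcal L$ has no constant or linear part. Its quadratic part is $2000\rho'^2+(8+P(s,0,0))\rho^2\ge0$. Thus $q\equiv0$ is an extremal with positive definite second variation.

Suppose $\mathcal W_e$ is finite, and take $S_0$ from Lemma 3.2 with $\kappa=K+2$. If $\|q\|_\infty\le S_0^{-4}$, then $\rho\le1$ on $[1,S_0]$. By (6) and Lemma 3.2,

$$\int_{-1}^0L_e\,dr\ge\int_{-1}^0r^K|\dot q|^2\,dr,$$

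and the right side is positive unless $q\equiv0$.

Suppose $\mathcal W_e$ is infinite, and take $q^S=r^4x^S$, with $x^S$ from Lemma 3.3. These curves vanish near both end-points, and $\|q^S\|_{C^1[-1,0]}=O(1/S)$. Their cost is

$$S^{-K-2}\Big(\int_0^\ell\mathcal L_0+o(1)\Big),$$

which is negative for large $S$. ∎
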